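\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\cA{\mathcal A}
\def\cN{\mathcal N}
\def\cS{\mathcal S}
\def\FF{\mathbb F}
\def\EE{\mathbb E}
\def\Er{\mathrm{Er}}
\def\OPT{\mathrm{OPT}}
\def\lev{\mathrm{lev}}

\title{\LARGE\bf Tight Approximation Bounds for Chance Constrained Stochastic Shortest Path with Many Risk Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autonomous system usually faces many hazards at once, each with its own tolerated probability. The Chance Constrained Stochastic Shortest Path problem (CC-SSP) models this with $m$ risk criteria over a horizon $h$. Union bounds make planning tractable, but they can misjudge the risk by a factor linear in $h$ or $m$. We show that, in the worst case, efficient planners can do essentially no better.
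First, we give a polynomial-time algorithm whose stochastic finite-memory policy has at least the optimal utility and exceeds each risk budget by a factor $O(\min\{h,\,1+m/\log|M|\})$, where $|M|$ is the input size.
Second, for every $\epsilon>0$, it is NP-hard to distinguish instances where a deterministic Markov policy keeps every risk at most $m^{-1+\epsilon}$ from instances where every policy has average risk $1-o(1)$, even when $h\le m$.
Third, under the randomized Exponential Time Hypothesis, both terms of the upper bound are optimal up to constants that depend on the exponent of the running time.
The same bounds govern the sub-optimality ratio when budgets must be met exactly and a risk-free policy exists. The reduction also shows that minimum label path, in acyclic digraphs with $m$ labels, is NP-hard to approximate within $m^{1-\epsilon}$.
\end{abstract}

\section{Introduction}

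Markov Decision Processes (MDPs) and their Stochastic Shortest Path (SSP) form \cite{bt91} describe sequential decisions with random outcomes. Over a finite horizon, the state-action frequencies of all policies form a polytope of flows. Any number of constraints on expected costs can therefore be imposed in one linear program (LP) \cite{altman}.

A chance constraint bounds the probability that a failure occurs at least once during a run. This probability is not a function of the state-action frequencies, because repeated failures count only once. A standard remedy replaces it by an expectation, using Markov's or Boole's inequality \cite{dolgov,ono}. The result is tractable but conservative. Alyassi and Khonji \cite{ak} avoid the conservatism with an exact integer linear program (ILP) over deterministic Markov policies, which has one flow per risk criterion. They also give a rounding heuristic, and they ask for a polynomial-time algorithm with a guaranteed sub-optimality ratio.

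Such guarantees are known when there are few constraints. For one constraint, there are fully polynomial approximation schemes under local transitions \cite{khonji} and for history-dependent deterministic policies \cite{mcmahan24}. For a fixed number of constraints there is a bicriteria scheme \cite{mcmahan25}. When failures are observed, one can also record in the state which criteria have failed \cite{ekvy}, at a cost exponential in their number $m$. Exact problems of this kind are PSPACE-hard when $m$ is unbounded \cite{rrs}, but this leaves room for good approximations.

Large $m$ is natural in applications. A vehicle may have a separate collision budget for every other road user. There is also some reason for optimism. Paths with arbitrarily many additive budgets admit an $n^{\epsilon}$-approximation on $n$-vertex graphs \cite{blr}, and \emph{maximizing} the number of regions that an MDP visits admits an $O(h^{\epsilon})$-approximation \cite{rz}. Both hold in polynomial time for every fixed $\epsilon>0$.

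The closest lower bounds concern the minimum label path problem, which asks for a path using few distinct edge labels. It has an $O(\sqrt n)$-approximation \cite{hms}, and reductions from Label Cover give hardness factors of the form $2^{\log^{1-o(1)}n}$ \cite{ds,hms}. To our knowledge, polynomial factors were known only under conjectures stronger than $\mathrm{P}\ne\mathrm{NP}$ \cite{klss}.

This paper makes three contributions.
First, we sharpen the union-bound approach. On inputs of size $|M|$, it attains the optimal utility while inflating the risk budgets by $O(\min\{h,1+m/\log|M|\})$.
Second, and this is the main result, we prove that inflation $m^{1-\epsilon}$ or $h^{1-\epsilon}$ is NP-hard to achieve. The gap is between every risk being polynomially small and almost every criterion failing almost surely.
Third, under the randomized Exponential Time Hypothesis (rETH), we show that the upper bound has the right order in both terms.
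Together these results answer the question of \cite{ak} for instances with many criteria. The lower bounds hold for every policy class from deterministic Markov policies to history-dependent stochastic ones.

The reduction does not use the PCP theorem. Its ingredients are the expanders of Guruswami, Umans and Vadhan \cite{guv}, polynomial fingerprints \cite{lipton}, and small-bias sets \cite{aghp}. Umans \cite{umans} used dispersers to create large approximation gaps, and the use of a random evaluation point to single out one member of a short list appears in \cite{deep}. The new step is Lemma~\ref{lem:bind}. It shows that a planner who avoids hazards can be made to repeat the same long string, even though the state remembers only logarithmically many bits of it.

\section{CC-SSP with Local Risk Constraints}

This section gives (A) the problem definition, (B) an approximation algorithm, (C) the lower bounds, and (D) their consequence for the sub-optimality ratio.

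\subsection{Problem Definition}

Following \cite{ak}, an instance is a tuple $M=\langle\cS,\cA,T,U,s_0,h,(r^j,\Delta^j)_{j\in\cN}\rangle$, where
\begin{itemize}
\item $\cS$ and $\cA$ are finite sets of states and actions, $T$ is the transition function, and $s_0$ is the initial state;
\item $U:\cS\times\cA\to\mathbb R_+$ is the utility and $h$ is the horizon;
\item $\cN$ is a set of $m$ risk criteria;
\item $r^j(s)\in[0,1]$ is the probability that criterion $j$ fails at state $s$, and $\Delta^j\in(0,1]$ is its budget.
\end{itemize}
All data are rational, and $|M|$ is the encoding length with $h$ in unary. Logarithms have base two.

A policy $\pi$ may randomize and may depend on all past states and actions. It is \emph{Markov} if it depends only on the current state and time. A \emph{finite-memory} policy is given by explicit tables. The execution risk of criterion $j$ is
\[
\Er^j(\pi)=\EE^\pi\Big[1-\prod_{t=0}^{h}\big(1-r^j(S_t)\big)\Big].
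\]
The problem is
\begin{align*}
\textsc{(CC-SSP)}\quad&\max_\pi\ \EE^\pi\Big[\sum_{t=0}^{h-1}U(S_t,A_t)\Big]\\
\text{subject to}\quad&\Er^j(\pi)\le\Delta^j,\qquad j\in\cN .
\end{align*}
We write $\OPT$ for its value. The \emph{average risk} of $\pi$ is $\frac1m\sum_j\Er^j(\pi)$. A policy has \emph{inflation} $\rho$ if $\Er^j(\pi)\le\rho\Delta^j$ for all $j$. When $r^j(s)=1$, we say that $s$ is \emph{risky} for $j$.

\subsection{Planning with Inflated Budgets}

\begin{theorem}\label{thm:alg}
For any integer $1\le g\le m$, an algorithm running in time $2^{O(g)}\mathrm{poly}(|M|)$ either correctly reports infeasibility, or returns a stochastic finite-memory policy with inflation
\[
\min\{h+1,\ 6\lceil m/g\rceil\}
\]
whose utility is at least that of every feasible policy.
\end{theorem}

The choice $g=\min\{m,\lceil\log|M|\rceil\}$ gives polynomial time and inflation $O(\min\{h,1+m/\log|M|\})$. The first term is Boole's inequality over time steps. The second comes from pooling criteria with similar budgets. The proof is in the appendix.

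\subsection{Limits of Approximation}

\begin{theorem}\label{thm:np}
For every $\epsilon\in(0,1)$ there is $\eta>0$ such that the following two cases are NP-hard to distinguish.
\begin{itemize}
\item[(Y)] Some deterministic Markov policy is feasible.
\item[(N)] Every policy has average risk at least $1-m^{-\eta}$.
\end{itemize}
This holds for instances with two actions, $r^j(s)\in\{0,1\}$, horizon $h<m$, a common budget $\Delta\le m^{-1+\epsilon}$, and $m$ larger than any given constant.
\end{theorem}

For example, unless $\mathrm P=\mathrm{NP}$, no polynomial-time planner can guarantee risks below $99\%$ on all instances where risks of $1\%$ are attainable. The proof is in Sec.~\ref{sec:red}.

A stronger assumption removes the $\epsilon$. The randomized form of the Exponential Time Hypothesis \cite{ip} states that, for some $\theta>0$, no bounded-error algorithm decides 3SAT on $n$ variables in time $2^{\theta n}\mathrm{poly}(n)$.

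\begin{theorem}\label{thm:eth}
Assume rETH. For every $\nu\ge1$ there is $\kappa>0$ such that no bounded-error algorithm running in time $O(|M|^\nu)$ distinguishes the following two cases.
\begin{itemize}
\item[(Y)] Some deterministic Markov policy is feasible.
\item[(N)] Every policy has average risk at least $1/4$.
\end{itemize}
This holds for instances with $r^j(s)\in\{0,1\}$ and a common budget $\Delta$ such that
\[
4\kappa\Delta\max\{h,\ m/\log|M|\}<1,
\]
where both $h$ and $m/\log|M|$ are larger than any given constant.
\end{theorem}

The proof is in the appendix.

\subsection{Sub-optimality Ratio}

\begin{corollary}\label{cor:ratio}
Consider instances in which some policy has zero risk for all criteria. Consider algorithms that return a finite-memory policy with inflation $\rho\ge1$ and utility at least $\OPT/\beta$, where $\beta\ge1$.
\begin{enumerate}
\item Polynomial time suffices for $\rho=1$ and $\beta=O(\min\{h,1+m/\log|M|\})$, with a stochastic policy.
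\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\rho\beta\le m^{1-\epsilon}$ or $\rho\beta\le h^{1-\epsilon}$, for any fixed $\epsilon\in(0,1)$.
\item Under rETH, no polynomial-time algorithm guarantees $\rho\beta=o(h)$ or $\rho\beta=o(m/\log|M|)$.
\end{enumerate}
Parts 2 and 3 remain true if $\OPT$ is taken over deterministic Markov policies, as in the ILP of \cite{ak}.
\end{corollary}

\begin{proof}
For part 1, compute a zero-risk policy by backward induction. Let $\beta$ be the inflation in Theorem~\ref{thm:alg}. Follow the policy of that theorem with probability $1/\beta$, and the zero-risk policy otherwise. The mixture is feasible, and its utility is at least $\OPT/\beta$ because $U\ge0$.

In the instances built for Theorems~\ref{thm:np} and~\ref{thm:eth}, the state $s_0$ is visited once and all actions have the same effect there. Redirect one of them to a new safe absorbing state. Give utility $1$ to the other actions at $s_0$, and utility $0$ everywhere else. A zero-risk policy now exists.

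In case (N), a policy with utility $u$ has average risk at least $u/4$. In case (Y), a deterministic Markov policy attains $\OPT=1$. The algorithm then returns a policy with utility $u\ge1/\beta$ and average risk at most $\rho\Delta$, which is less than $u/4$ whenever $4\rho\beta\Delta<1$. Utility and risks of a finite-memory policy are computable in polynomial time, so this condition lets us tell the two cases apart.

For part 2, the condition follows from Theorem~\ref{thm:np} with $\epsilon/2$, since $h<m$ and $m$ is large. For part 3, it follows from Theorem~\ref{thm:eth}, with $\nu$ chosen to cover both the algorithm and the evaluation of its output.
\end{proof}

\section{Reduction from 3SAT}\label{sec:red}

We now prove Theorem~\ref{thm:np}. The planner will spell out a truth assignment once for each clause, and the state will keep only a short fingerprint of what has been spelled. Fingerprints are public, so the planner could exploit collisions. To prevent this, the fingerprint of every \emph{prefix} triggers hazards. A planner who always repeats one assignment meets few hazards. We show that any other way of passing the checks keeps meeting new ones.

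\subsection{Fingerprints}

Fix an integer $d\ge4$ with $4/(d+1)\le\epsilon$. Let $\varphi$ be a 3CNF formula with $n$ variables and $p$ clauses. Let $w$ be the least power of two with $w\ge\max\{(2nd)^2,p\}$, and put
\begin{gather*}
\ell=w^d,\qquad q=w^{d+1},\qquad G=\FF_q^{\,d+1},\\
m=|G|=q^{d+1},\qquad K=q^d=\ell^{d+1},\\
k=4d^2+2,\qquad \gamma=2nd/w\le w^{-1/2}.
\end{gather*}
Let $E\in\FF_q[Y]$ be irreducible of degree $n$. It can be found deterministically in polynomial time \cite{shoup}. For a bit string $u$ of length at most $n$, let $f_u(Y)=\sum_iu_iY^{i-1}$. For $z\in\FF_q$, define
\[
\Gamma(u,z)=\Big(z,\ \big((f_u^{\ell^t}\bmod E)(z)\big)_{t=0}^{d-1}\Big)\in G .
\]
The first two coordinates are $z$ and $f_u(z)$. Since $\ell$ is a power of the characteristic, $f\mapsto f^{\ell^t}\bmod E$ is additive. Hence, for a bit $a$,
\begin{equation}\label{eq:stream}
\Gamma(ua,z)=\Gamma(u,z)+a\,e_{|u|+1}(z),
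\end{equation}
where $e_i(z)\in G$ depends only on $i$ and $z$ and is computable in polynomial time.

We use the following special case of \cite[Theorem 3.3]{guv}. That theorem covers arbitrary polynomials of degree less than $n$ and gives the expansion factor $q-(n-1)(\ell-1)d$.

\begin{lemma}[\cite{guv}]\label{lem:guv}
If $X$ is a set of at most $\ell^d$ bit strings of a common length at most $n$, then
\[
|\{\Gamma(u,z):u\in X,\ z\in\FF_q\}|\ge(q-nd\ell)\,|X| .
\]
\end{lemma}

A \emph{key} is a tuple $\mathbf z=(z_1,\dots,z_k)\in\FF_q^k$. The \emph{fingerprint} of $u$ is $(\Gamma(u,z_1),\dots,\Gamma(u,z_k))$. Given $L\subseteq G$ and a key, a string $u\in\{0,1\}^n$ \emph{fits} $L$ if, for each nonempty prefix of $u$, all $k$ entries of its fingerprint lie in $L$. The key is \emph{binding} for $L$ if distinct strings that fit $L$ have distinct fingerprints.

\begin{lemma}\label{lem:bind}
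If $|L|<K$, a uniformly random key is binding for $L$ with probability at least $1-2/w$.
\end{lemma}

\begin{proof}
Call a nonempty string $u$ of length at most $n$ \emph{popular} if $\Gamma(u,z)\in L$ for at least $\gamma q=2nd\ell$ values of $z$. This notion does not depend on the key.

There are fewer than $\ell^d$ popular strings of each length. Otherwise, apply Lemma~\ref{lem:guv} to $\ell^d$ of them. Each contributes at most $q-2nd\ell$ points outside $L$, so
\[
(q-nd\ell)\,\ell^d\le|L|+(q-2nd\ell)\,\ell^d .
\]
This gives $|L|\ge nd\,\ell^{d+1}\ge K$, a contradiction.

Call a nonempty string a \emph{boundary string} if it is not popular, but deleting its last bit leaves a popular or empty string. There are at most $2n\ell^d$ boundary strings of length at most $n$. For each of them, all $k$ entries of the fingerprint lie in $L$ with probability less than $\gamma^k$. If an unpopular string fits $L$, then this event occurs for its shortest unpopular nonempty prefix, which is a boundary string. So, except with probability $2n\ell^d\gamma^k$, every string that fits $L$ is popular.

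For distinct $u,u'\in\{0,1\}^n$, the polynomial $f_u-f_{u'}$ has fewer than $n$ roots. Their fingerprints therefore agree with probability at most $(n/q)^k\le\gamma^k$. There are fewer than $\ell^{2d}$ pairs of popular strings of length $n$. Since $2n\le\ell^d$, the key fails to be binding with probability at most
\[
(2n\ell^d+\ell^{2d})\gamma^k\le2w^{2d^2}w^{-2d^2-1}=2/w.\qedhere
\]
\end{proof}

A set of size $K$ is only a $1/q$ fraction of $G$. To spread it over almost all of $G$, we use the small-bias set
\[
D=\{v\cdot(1,x,\dots,x^d):v,x\in\FF_q\},\qquad|D|\le q^2 .
\]

\begin{lemma}\label{lem:spread}
If $L\subseteq G$ and $|L|\ge K$, then $|L+D|\ge(1-1/w)\,m$.
\end{lemma}

The proof is a standard Fourier calculation and is given in the appendix.

\subsection{The CC-SSP Instance}

The criteria are the elements of $G$, the actions are $0$ and $1$, and $\Delta=q^4/m$. The states are $s_0$, an absorbing \emph{trap}, one \emph{hub} for each $\sigma\in G$, and the \emph{reading states}
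\[
\langle\sigma,c,i,y,y^*,b\rangle .
\]
Here $c\in\{1,\dots,p\}$ is the current clause and $i\in\{0,\dots,n\}$ is the number of bits read. The vector $y\in G^k$ is the fingerprint of these bits, and its first coordinates contain the key. The vector $y^*\in G^k$ is a stored fingerprint. The flag $b$ records whether the bits read so far satisfy clause $c$.

The transitions are as follows. The action matters only in step 3.
\begin{enumerate}
\item From $s_0$, move to the hub of a uniformly random $\sigma\in G$. This \emph{shift} never changes.
\item From a hub, draw a uniformly random key and start the \emph{pass} for clause $1$, with $y^*=0$. A pass starts with $i=0$, $b=0$, and $y$ equal to the fingerprint of the empty string.
\item If $i<n$, the action $a$ is read as the value of variable $i+1$. Update $y$ by \eqref{eq:stream}, set $b=1$ if this value satisfies clause $c$, and increase $i$.
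\item If $i=n$, move to the trap if $b=0$, or if $c>1$ and $y\ne y^*$. Otherwise, if $c<p$, set $y^*=y$ and start the pass for clause $c+1$ with the same key. If $c=p$, return to the hub.
\end{enumerate}
A \emph{round} goes from the hub back to the hub and takes $1+p(n+1)$ steps. The horizon allows exactly $2K$ rounds:
\[
h=1+2K\big(1+p(n+1)\big)\le7Kpn\le7Kw^2<Kq=m .
\]

The \emph{marks} of a reading state with $i\ge1$ are the entries $y_1,\dots,y_k$ of $y$. Such a state is risky exactly for the criteria in
\[
\sigma+\{y_1,\dots,y_k\}+D .
\]
The trap is risky for all criteria. All other values $r^j(s)$ are zero.

There are $O(pn\,m^{2k+1})$ states. Since $d$ is fixed, the instance is built in time polynomial in the size of $\varphi$. Moreover, $\Delta=m^{-1+4/(d+1)}\le m^{-1+\epsilon}$. Adding unused variables makes $m$ as large as desired.

\subsection{Proof of Theorem~\ref{thm:np}}

Suppose that $u$ satisfies $\varphi$. Consider the deterministic Markov policy that plays $u_{i+1}$ at each reading state with index $i<n$. It never enters the trap. All its marks lie in the set
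\[
H=\{\Gamma(u_1\cdots u_i,z):1\le i\le n,\ z\in\FF_q\},
\]
which has at most $nq$ elements and does not depend on $\sigma$. Criterion $j$ can fail only if $j\in\sigma+H+D$. As $\sigma$ is uniform, this has probability at most $nq^3/m\le\Delta$. So (Y) holds.

Now suppose that $\varphi$ is unsatisfiable, and fix any policy. At the start of a round, let $L$ be the set of marks seen so far. Call the round \emph{unlucky} if $|L|<K$ and its key is not binding for $L$. The key is drawn independently of the past. By Lemma~\ref{lem:bind}, the expected number of unlucky rounds is at most $4K/w$.

Consider a round that starts with $|L|<K$ and is not unlucky. We claim that it produces a new mark or enters the trap. If it did neither, the $p$ strings read in its passes would all fit $L$ and have the same fingerprint. The key is binding, so they would all be the same string. That string would satisfy every clause, which is impossible.

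Therefore, a run that ends outside the trap with fewer than $K$ marks has fewer than $K$ rounds that are not unlucky. It has more than $K$ unlucky rounds. By Markov's inequality, such runs have total probability at most $4/w$.

Every other run enters the trap or collects at least $K$ marks. By Lemma~\ref{lem:spread}, it fails at least $(1-1/w)m$ criteria. Since $w\ge64$, the average risk is at least
\[
(1-4/w)(1-1/w)\ge1-5/w\ge1-w^{-1/2}.
\]
Finally, $w=m^{1/(d+1)^2}$, so (N) holds with $\eta=1/(2(d+1)^2)$. \qed

\section{Global Constraints and Correlated Risk}

The construction also applies to two related models.

\subsection{GCC-SSP under Resource Augmentation}

In the global problem GCC-SSP of \cite{ak}, criterion $j$ fails when the total cost $\sum_{t<h}C^j(S_t,A_t)$ exceeds a bound $P^j$. Resource augmentation by a factor $\alpha$ counts a failure only when this total exceeds $\alpha P^j$. It does not reduce the hardness.

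\begin{corollary}
For every rational $\alpha\ge1$, Theorem~\ref{thm:np} holds for GCC-SSP with $h\le m$, even if risks in case (N) are measured after augmentation by $\alpha$.
\end{corollary}

\begin{proof}
Extend the horizon by one step, and set $P^j=1$ and $C^j(s,a)=(\alpha+1)r^j(s)$. The total cost is zero if criterion $j$ did not fail in the original instance. Otherwise it exceeds $\alpha P^j$.
\end{proof}

\subsection{One Constraint with Correlated Risk}

Consider an acyclic digraph with a source and a sink, in which each edge carries one of $m$ labels. Minimum label path asks for a source-sink path with the fewest distinct labels. Equivalently, there are $m$ equally likely scenarios, and scenario $j$ blocks the edges labeled $j$. The route is fixed in advance, and its collision probability is the fraction of the labels that it uses. This model has deterministic motion and a single chance constraint, but the risks along a route are correlated.

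\begin{theorem}\label{thm:label}
For every $\epsilon\in(0,1)$ there is $\eta>0$ such that it is NP-hard to distinguish acyclic digraphs in which some source-sink path uses at most $m^\epsilon$ labels from those in which every such path uses at least $(1-m^{-\eta})m$ labels.
\end{theorem}

\begin{proof}
Use the construction of Sec.~\ref{sec:red} with $\sigma=0$, and delete the trap. Connect $q^k$ copies of a round in series, one for each key. Replace each reading state by a path whose edges carry the criteria for which that state is risky. Give every other edge the label $0\in G$. Finally, add a separate source-sink path that carries all $m$ labels. The graph has polynomial size.

A satisfying assignment gives a path with at most $nq^3+1\le q^4\le m^\epsilon$ labels.

Suppose that $\varphi$ is unsatisfiable. Take any path through the rounds, and let $L$ be its set of marks. If $|L|<K$, Lemma~\ref{lem:bind} provides a binding key. All strings read in the round for that key fit $L$ and share a fingerprint. They are therefore equal and satisfy $\varphi$, a contradiction. So $|L|\ge K$, and by Lemma~\ref{lem:spread} the path uses at least $(1-1/w)m\ge(1-m^{-\eta})m$ labels.
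\end{proof}

In particular, minimum label path is NP-hard to approximate within $m^{1-\epsilon}$ for every $\epsilon>0$, while the factor $m$ is trivial. It is also NP-hard to approximate within some fixed positive power of the graph size.

\section{Conclusion}

For CC-SSP with many risk criteria, the best polynomial-time guarantee is essentially the one given by union bounds. The factors $h$ and $m$ cannot be improved by any polynomial factor unless $\mathrm P=\mathrm{NP}$. Under rETH, the order $\min\{h,m/\log|M|\}$ is exact in the sense of Theorem~\ref{thm:eth}. This applies both to budget inflation and, given a risk-free policy, to the sub-optimality ratio.

These are worst-case results, and the hard instances have far more states than criteria. The best ratio as a function of $|\cS|$ alone is not determined here. It would also be useful to know which geometric assumptions allow better guarantees for stochastic motion, as planarity and connected obstacles do for deterministic motion \cite{klss}.

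\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:alg}}

We use a standard fact about finite-horizon MDPs \cite{altman}. The state-action frequencies of all policies are exactly the solutions of the flow constraints, and each solution is realized by a stochastic Markov policy. Thus utility can be maximized in polynomial time subject to linear constraints on these frequencies. We give two such LPs and run the one with the smaller guarantee.

\emph{Inflation $h+1$.} On every run,
\[
\max_tr^j(S_t)\le1-\prod_t\big(1-r^j(S_t)\big)\le\sum_tr^j(S_t).
\]
Impose $\EE\sum_{t=0}^hr^j(S_t)\le(h+1)\Delta^j$ for all $j$. By the left inequality, every feasible policy satisfies these constraints. By the right inequality, every solution has inflation $h+1$.

\emph{Inflation $6\lceil m/g\rceil$.} Let $\lev(j)=\lceil\log\Delta^j\rceil$ and $b=\lceil\log m\rceil$. Split the criteria of each level into groups of size $\lceil m/g\rceil$, with at most one smaller group per level. On arriving at a state $s$, the policy simulates a failure of each criterion $j$, independently with probability $r^j(s)$. It remembers
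\begin{itemize}
\item the lowest level $\lambda$ of a simulated failure so far, with $\lambda=\infty$ if there has been none;
\item which groups with level in $[\lambda,\lambda+b]$ have had a simulated failure.
\end{itemize}
This information can be maintained because $\lambda$ never increases. A window of $b+1$ levels contains at most $g+b+1$ groups, so there are at most $1+4m^22^g$ memory values. Their transition probabilities are computed by processing the criteria one at a time.

Call $j$ \emph{flagged} if, at the end of the run, its group is recorded or $\lambda<\lev(j)-b$. A criterion with a simulated failure is always flagged. On the product of the MDP with this memory, maximize utility subject to
\begin{equation}\label{eq:flag}
\Pr(j\text{ is flagged})\le3\lceil m/g\rceil\Delta^j,\qquad j\in\cN .
\end{equation}

Run any feasible policy while ignoring the memory. Criterion $i$ then has a simulated failure with probability $\Er^i\le\Delta^i$. Members of the group of $j$ have budgets below $2\Delta^j$. Criteria with level below $\lev(j)-b$ have budgets below $\Delta^j/m$. By a union bound, $j$ is flagged with probability at most $(2\lceil m/g\rceil+1)\Delta^j$. Hence every feasible policy satisfies \eqref{eq:flag}.

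Conversely, take the policy obtained from the LP. Let $\tau$ be the time of the first simulated failure of $j$, with $\tau=\infty$ if there is none. On every run,
\[
1-\prod_t\big(1-r^j(S_t)\big)\le\mathbf 1[\tau\le h]+\sum_{t=0}^h\mathbf 1[\tau\ge t]\,r^j(S_t).
\]
The $t$-th summand has expectation $\Pr(\tau=t)$. Therefore $\Er^j\le2\Pr(\tau\le h)\le6\lceil m/g\rceil\Delta^j$.

In both cases, infeasibility of the LP implies infeasibility of the instance. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

Let $\mu=|L|/m\ge1/q$. For $y\in G$ and uniform $v,x\in\FF_q$, put
\[
\psi(y)=\Pr\big(y-v\cdot(1,x,\dots,x^d)\in L\big).
\]
The function $\psi$ has mean $\mu$ and vanishes outside $L+D$.

The characters of $G$ are $\chi_\xi(y)=(-1)^{\mathrm{Tr}\langle\xi,y\rangle}$ for $\xi\in G$, where $\mathrm{Tr}$ is the trace from $\FF_q$ to $\FF_2$. For $\xi\ne0$, averaging first over $v$ gives
\[
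\EE\,\chi_\xi\big(v\cdot(1,x,\dots,x^d)\big)=\Pr\Big(\sum_{i=0}^d\xi_ix^i=0\Big)\le\frac dq .
\]
Each nontrivial Fourier coefficient of $\psi$ is that of $\mathbf 1_L$ multiplied by this number. By Parseval's identity, the variance of $\psi$ is at most $(d/q)^2\mu$. By Chebyshev's inequality, $\psi$ vanishes on at most a fraction $(d/q)^2/\mu\le d^2/q\le1/w$ of $G$. \qed

\subsection{Proof of Theorem~\ref{thm:eth}}

The reduction may now have exponential size, so a state can hold a constant fraction of the assignment. Fix a constant $B\ge3$, to be chosen at the end. Let $\varphi$ be a 3CNF formula with $n=Bb$ variables, padded so that $n$ is even and large. Split the variables into $B$ blocks of size $b$. A \emph{mark} is now a pair consisting of a block and an assignment to it. There are $B2^b$ marks.

Let $m=nb$, and identify the criteria with $\mathbb Z_m$. For each mark $v$, form a set $D_v\subseteq\mathbb Z_m$ from $3b$ independent uniform draws. The probability that the sets of some $n$ distinct marks all lie inside a common set of size $m/2$ is at most
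\[
(B2^b)^n\,2^m\,2^{-3bn}=(B/2^b)^n=o(1).
\]
We may therefore assume that any $n$ distinct marks together cover more than half of the criteria.

Let $q$ be a power of two with $4n^3\le q<8n^3$. From $s_0$, the process moves to the hub of a uniform shift $\sigma\in\mathbb Z_m$. It then performs $2n$ rounds.

A round begins by drawing a uniform key $z\in\FF_q$. For each triple of blocks, in a fixed order, the action supplies assignments to these three blocks. The state stores $\sigma$, $z$, the index of the triple, and the three marks just supplied. For each block, it also stores the value $f_u(z)$ of the first assignment $u$ given to that block in the current round.

The process enters an absorbing trap if the supplied assignments violate a clause whose variables lie in the three blocks. It also does so if one of them disagrees with a stored value $f_u(z)$. After the last triple, it returns to the hub. A state holding the mark $v$ is risky for the criteria in $\sigma+D_v$, and the trap is risky for all criteria. There are no other risks. Set
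\[
h=1+2n\Big(\binom B3+2\Big)\le2nB^3,\qquad\Delta=3B/n .
\]

Suppose that $\varphi$ is satisfiable. Repeating a satisfying assignment is a deterministic Markov policy that avoids the trap and uses $B$ marks. Since the shift is uniform, each risk is at most $3bB/m=\Delta$.

Suppose that $\varphi$ is unsatisfiable. Consider a round that starts with a set $L$ of fewer than $n$ marks seen so far. Call it \emph{unlucky} if two distinct marks of $L$ on the same block have the same value $f_u(z)$. Given the past, this has probability at most $n^2b/q\le1/4$.

If such a round is not unlucky, it produces a new mark or enters the trap. Otherwise each block would receive a single assignment throughout the round. Every clause lies within some triple of blocks, so these assignments would satisfy $\varphi$.

A run that ends outside the trap with fewer than $n$ marks thus has more than $n$ unlucky rounds. The expected number of unlucky rounds is at most $n/2$, so such runs have probability at most $1/2$. Every other run fails more than half of the criteria. Hence every policy has average risk at least $1/4$.

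The instance has $2^{3b}$ actions and at most $2^{3b}n^{O(B)}$ states. Therefore
\[
2^{b}\le|M|\le2^{9b}n^{O(B)},
\]
and it is built in time $2^{O(b)}n^{O(B)}$. In particular, $m/\log|M|\le n$, and both $h$ and $m/\log|M|$ tend to infinity with $n$. For $\kappa=1/(25B^4)$,
\[
4\kappa\Delta\max\{h,\ m/\log|M|\}\le\frac{4}{25B^4}\cdot\frac{3B}{n}\cdot2nB^3<1 .
\]

An algorithm distinguishing the two cases in time $O(|M|^\nu)$ would decide 3SAT with bounded error in time $2^{O(\nu n/B)}n^{O(\nu B)}$, where the hidden constants are absolute. For $B$ sufficiently large in terms of $\nu$, this contradicts rETH. \qed

\end{document}
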